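# Exact attainability of the beta and truncated normal surrogates by forecast-driven Jacobi diffusions and application to confidence bands

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we ask whether the two surrogate distributions used to calibrate the constrained stochastic differential equation (SDE) of Ben Chaabane, Kebaier, Scavino and Tempone can ever be its true law. We give a complete answer for piecewise Hölder coefficients satisfying their boundary condition.

From any starting point, the model reaches $\mathrm{Beta}(A,B)$ exactly in finite time, for some forecast and reversion speed, if and only if $A,B\ge1$ and $(A,B)\neq(1,1)$. With a constant speed, the condition becomes $A,B>1$ and $A\ne B$. No truncated normal law is ever reached.

The beta law is produced by a smooth deterministic correction of the drift. With $\Theta=A+B$, a bounded correction needs a time of order $\log\Theta/\Theta$, and this order is optimal. We also prove that the coefficients must oscillate infinitely often, so that piecewise monotone coefficients never create a beta law. As an application, when the reversion speed is large, any Lipschitz forecast can be slightly modified between the sampling times so that the beta confidence bands are exact at all of them.

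## 1 Introduction

Jacobi-type SDEs turn a point forecast of a bounded quantity into a probabilistic one. Iversen et al. (2014) and Badosa et al. (2018) used them for solar irradiance. Caballero et al. (2021) studied a version that tracks the derivative of the forecast, and Ben Chaabane et al. (2025) added a time-dependent upper bound. The last authors replace the unknown law of the process with a beta or a truncated normal surrogate, from which they compute likelihoods and confidence bands. The two choices perform almost equally well on their data.

The forecast and the reversion speed are free functions of time in this model. It is therefore natural to ask whether some choice of them makes a surrogate exact. The matching of two moments would then extend to all moments at once.

For constant coefficients, the transition law is an infinite mixture of beta laws (see Griffiths and Spanò 2010), and a single beta law appears only as time tends to infinity. Moment-matched beta laws are accordingly treated as approximations (Tataru et al. 2015).

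The closest results for variable coefficients come from control theory. Alabau-Boussouira et al. (2022, 2023) proved local and semi-global exact controllability to the ground state for $f'+\mathcal Af+w(t)\mathcal Bf=0$, with an application to a nondegenerate Fokker–Planck equation. They require $\mathcal B$ to be bounded or dominated by $\mathcal A^{1/2}$. This fails in our problem. Near $y=0$, the control operator $\partial_y$ has the same homogeneity as the diffusion operator $y\partial_y^2$, and the control changes the boundary exponent of the density.

Our first contribution is exact controllability in this critical case. It holds from every initial law, with constants polynomial in $\Theta$, which yields the optimal order of the time. The construction combines three known ideas: the moment method of Fattorini and Russell (1971), the alternation of control and dissipation of Lebeau and Robbiano (1995), and a quadratic iteration as in Alabau-Boussouira et al. (2022). Marbach (2026) surveys such iterations. What makes them applicable here is a normalization of the Jacobi moments in which the critical term is harmless in the supremum norm. The summability of the reciprocal eigenvalues is essential, as it is in the non-identifiability result of Myers et al. (2008) for population histories.

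Our second contribution is a converse for the nonlinear problem, with no restriction on the size of the coefficients. Reaching a beta law forces infinitely many sign changes, and reaching a truncated normal law is impossible. To our knowledge, neither these obstructions nor the resulting classification have appeared before.

Section 2 recalls the model and states the results. Section 3 constructs the exact beta laws, and Section 4 proves the obstructions. Section 5 treats confidence bands, and Section 6 concludes. Three lemmas are proved in Appendices A and B.

## 2 Constrained stochastic differential equation model and its attainable laws

Let $X_t$ be the observed quantity, $p_t$ its forecast, and $h_t>0$ its upper bound. Set $Y_t=X_t/h_t$, $q_t=p_t/h_t$ and $\kappa_t=\theta_t+\dot h_t/h_t$, where $\theta_t$ is the mean-reversion parameter. The model of Ben Chaabane et al. (2025) is
$$dY_t=\big(\dot q_t-\kappa_t(Y_t-q_t)\big)dt+\sqrt{2\alpha\theta_0Y_t(1-Y_t)}\,dW_t .$$
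We take $q_0=\mathbb E[Y_0]$, so that $q_t=\mathbb E[Y_t]$, and choose the time unit so that $\alpha\theta_0=1$. With $a_t=\dot q_t+\kappa_tq_t$ and $b_t=\kappa_t-a_t$, the model reads
$$dY_t=\big(a_t(1-Y_t)-b_tY_t\big)dt+\sqrt{2Y_t(1-Y_t)}\,dW_t.\tag{1}$$
Their Condition (A′) says that $a$ and $b$ are bounded and that
$$a_t\ge1,\qquad b_t\ge1.\tag{A$'$}$$
They show that (1) then has a unique strong solution in $[0,1]$, which avoids the boundary when started inside.

We call $(a,b)$ *admissible* if it is deterministic, satisfies (A′), and is piecewise Hölder continuous with finitely many pieces on $[0,T]$. Every admissible pair comes from a forecast and a speed, namely $q_t=\mathbb E[Y_t]$ and $\kappa=a+b$. A law is *attainable* if it is the law of $Y_T$ for some $T>0$ and some admissible pair.

Remark: Ben Chaabane et al. (2025) place their surrogates for $Y_t-q_t$ on an interval of length greater than one, which rules out exactness trivially. We place them on the true state space $[0,1]$ of $Y_t$.

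**Theorem 2.1.** Fix any starting point $Y_0\in[0,1]$.

1. $\mathrm{Beta}(A,B)$ is attainable if and only if $A,B\ge1$ and $(A,B)\ne(1,1)$.
2. $\mathrm{Beta}(A,B)$ is attainable with constant $\kappa$ if and only if $A,B>1$ and $A\ne B$.
3. No normal law truncated to $[0,1]$ is attainable. This remains true for random $Y_0$.

The positive assertions follow from a quantitative result.

**Theorem 2.2.** There is an absolute constant $C_*$ with the following property. Let $A,B\ge1$ and $\Theta=A+B$. Take either

- $\nu\in\{(1,0),(0,1)\}$ and $D=\Theta$, or
- $\nu=(1,-1)$ and $D=\Theta^2/|A-B|$, provided $A\ne B$.

Suppose that $\eta:=D^{C_*}e^{-\Theta T}$ satisfies $\eta\le1$, $A-|\nu_1|\eta\ge1$ and $B-|\nu_2|\eta\ge1$. Then, for every law of $Y_0$, there is $w\in C^\infty(\mathbb R)$, supported in $[0,T]$ and with $\|w\|_\infty\le\eta$, such that
$$(a_t,b_t)=(A,B)+w_t\,\nu\qquad\text{gives}\qquad Y_T\sim\mathrm{Beta}(A,B).$$

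Remark: The rate $e^{-\Theta T}$ is optimal. With $u=a-A$ and $v=b-B$, we have
$$\dot q=-\Theta(q-A/\Theta)+u(1-q)-vq.$$
Hence $Y_T\sim\mathrm{Beta}(A,B)$ forces
$$\max(\|u\|_\infty,\|v\|_\infty)\ge\Theta\,|q_0-A/\Theta|\,e^{-\Theta T}.$$
In particular, let $\Theta\to\infty$ with $q_0\neq A/\Theta$ both fixed. The shortest time in which corrections bounded by one produce the beta law is then of exact order $\log\Theta/\Theta$.

**Theorem 2.3.** Let $(a,b)$ be admissible, and suppose that the law of $Y_0$ is not $\mathrm{Beta}(A,B)$. If $T$ is the first time at which $Y_T\sim\mathrm{Beta}(A,B)$, then at least one of $a-A$ and $b-B$ takes both signs in every left neighborhood of $T$.

Remark: The law of $Y_t$ is weakly continuous in $t$, so such a first time exists whenever the beta law is reached. Thus, from a deterministic start, piecewise monotone admissible coefficients never give a beta law. This covers the rule for $\theta_t$ used by Ben Chaabane et al. (2025), when $p$ and $h$ are piecewise analytic.

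## 3 Construction of exact beta laws in the space of Jacobi moments

### 3.1 Moment equations

Fix $A,B\ge1$. Let $\pi=\mathrm{Beta}(A,B)$, $\Theta=A+B$, $u=a-A$ and $v=b-B$. Let $P_n$ be the orthonormal polynomials of $\pi$, and set
$$\lambda_n=n(n+\Theta-1),\qquad\omega_n=2n+\Theta-1,\qquad\rho_n=\frac{(A)_n}{(B)_n},\qquad r_n=(-1)^n\rho_n,$$
where $(x)_n$ is the rising factorial. We use the following classical facts (Szegő 1975, Chapter 4 and Theorem 7.32.1):
$$y(1-y)P_n''+(A-\Theta y)P_n'=-\lambda_nP_n,\qquad\frac{P_n(0)}{P_n(1)}=r_n,\qquad P_n(0)^2=\omega_n\frac{(\Theta)_{n-1}}{n!}\rho_n,$$
and the maximum of $|P_n|$ on $[0,1]$ is attained at an endpoint.

Our coordinates are
$$z_n(t)=\frac{P_n(0)}{\omega_n}\,\mathbb E[P_n(Y_t)],\quad n\ge1,\qquad\|z\|=\sup_n|z_n|.$$
Thus $Y_t\sim\pi$ if and only if $z(t)=0$. The facts above give
$$|z_n|\le\max(1,\rho_n)\prod_{j=1}^{n-1}\Big(1+\frac{\Theta-1}{j}\Big).$$
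Therefore, for every law on $[0,1]$,
$$|z_n|\le\Theta^{2n},\qquad\text{and}\qquad|z_n|\le n^{\Theta-1}\ \text{ if }A\le B.\tag{2}$$

**Lemma 3.1.** The coordinates solve the triangular system
$$\dot z_n=-\lambda_nz_n-F_n,\qquad F_n=u\,(1+S_n)+v\,(r_n+\tilde S_n),\tag{3}$$
where
$$S_n=nz_n+\sum_{k=1}^{n-1}\omega_kz_k,\qquad\tilde S_n=nz_n+\sum_{k=1}^{n-1}\frac{r_n}{r_k}\omega_kz_k.$$

*Proof.* Let $\mathcal DR=y(1-y)R'+(A-\Theta y)R$. For every polynomial $R$, integration by parts gives
$$\int(1-y)P_n'\,yR\,d\pi=-\int P_n\,\mathcal DR\,d\pi.$$
Write $P_k=P_k(0)+yR_k$ and $g_n=\int(1-y)P_n'\,d\pi$. For $k<n$, the polynomial $\mathcal DR_k$ has degree less than $n$, so
$$\int(1-y)P_n'P_k\,d\pi=g_nP_k(0).$$
Up to terms of lower degree, $\mathcal DR_n=-(n+\Theta-1)P_n$ and $(1-y)P_n'=-nP_n$. The case $k=n$ therefore gives $-n=g_nP_n(0)+n+\Theta-1$, that is, $g_n=-\omega_n/P_n(0)$. We obtain the first of the identities
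$$(1-y)P_n'=-nP_n-\frac{\omega_n}{P_n(0)}\sum_{k=0}^{n-1}P_k(0)P_k,\qquad-yP_n'=-nP_n-\frac{\omega_n}{P_n(1)}\sum_{k=0}^{n-1}P_k(1)P_k,$$
and the second follows by the reflection $y\mapsto1-y$. The generator of (1) maps $P_n$ to $-\lambda_nP_n+u(1-y)P_n'-vyP_n'$, so Itô's formula yields (3). ∎

By reflection, it suffices to prove Theorem 2.2 for $\nu=(1,0)$, and for $\nu=(1,-1)$ with $A<B$. In both cases, (3) takes the form
$$\dot z_n=-\lambda_nz_n-w\,(\beta_n+G_n),\qquad\frac\Theta D\le\beta_n\le2,\qquad|G_n|\le2\lambda_n\max_{k\le n}|z_k|.\tag{4}$$
In the first case, $\beta_n=1$ and $G_n=S_n$. In the second, $\beta_n=1-r_n$ and $G_n=S_n-\tilde S_n$, and $\rho_n$ decreases from $\rho_1=A/B$. The bound on $G_n$ follows from
$$n+\sum_{k=1}^{n-1}\omega_k=\lambda_n-\Theta+1\le\lambda_n.$$

### 3.2 Cancellation of finitely many moments

The next lemma is proved in Appendix A. Its constants do not depend on $\Theta$.

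**Lemma 3.2.** There are absolute constants $C_0>0$ and $c_0=1,c_1,c_2,\dots$ with the following property. Let $N\ge1$, $\ell=1/(N+\Theta)$ and $\xi\in\mathbb R^N$. Then some $w\in C_c^\infty(0,\ell)$ satisfies
$$\int_0^\ell e^{\lambda_nt}w_t\,dt=\xi_n\quad(1\le n\le N),\qquad\|w^{(i)}\|_\infty\le c_i(\Theta N^2)^i\,\Theta e^{C_0N}\max_n|\xi_n|\quad(i\ge0).$$

From now on, we set $L=3C_0+6$.

**Lemma 3.3.** Suppose that $De^{C_0N}\|z(0)\|\le U\le1/4$. There is $w\in C_c^\infty(0,\ell)$, with $\|w^{(i)}\|_\infty\le c_i(\Theta N^2)^iU$ for all $i\ge 0$, such that the solution of (4) satisfies
$$\|z((L+1)\ell)\|\le8U\max(U,e^{-LN}).$$

*Proof.* Apply Lemma 3.2 with $\xi_n=z_n(0)/\beta_n$. The bounds on $w$ follow from $\beta_n\ge\Theta/D$. Duhamel's formula reads
$$z_n(t)=e^{-\lambda_nt}\Big(z_n(0)-\beta_n\int_0^te^{\lambda_ns}w_s\,ds\Big)-\int_0^te^{-\lambda_n(t-s)}w_sG_n(s)\,ds.$$
Let $M_n$ be the maximum of $|z_k(t)|$ over $k\le n$ and $t\le(L+1)\ell$. By (4), the last integral is at most $2UM_n$ in absolute value. Hence
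$$M_n\le U+2U/\Theta+M_n/2,$$
and so $M_n\le4U$.

For $n\le N$ and $t\ge\ell$, the parenthesis vanishes, and $|z_n(t)|\le8U^2$. For $n>N$, we have $\lambda_n\ell\ge N$. Since $w=0$ after time $\ell$, it follows that $|z_n((L+1)\ell)|\le4Ue^{-LN}$. ∎

### 3.3 Iterative procedure

*Proof of Theorem 2.2.* Let $N_0=\lceil\log D\rceil+1\ge2$ and $N_{j+1}=\lfloor3N_j/2\rfloor$, so that $N_{j+1}\ge4N_j/3$. The $j$th stage will last $(L+1)/(N_j+\Theta)$. The total duration is
$$\tau=\sum_{j\ge0}\frac{L+1}{N_j+\Theta}\le\sum_{j\ge0}\frac{L+1}{(4/3)^j+\Theta}\le C_1\frac{\log\Theta}{\Theta},$$
with $C_1$ absolute. Define
$$\zeta=\Theta^2e^{-\Theta(T-\tau)},\qquad\eta_0=De^{(C_0+L)N_0}\zeta,\qquad U_j=\eta_0e^{-LN_j}.$$
Since $2\le\Theta\le D$ and $e^{N_0}\le D^4$, we can choose an absolute $C_*$ such that $4\eta_0\le\eta$. Then $\zeta\le\eta_0\le1/4$, and in particular $T>\tau$.

Set $w=0$ up to the time $T_0=T-\tau$. By (2), $|z_n(T_0)|\le\Theta^{2n}e^{-n\Theta T_0}\le\zeta$. Thus, if $T_j$ denotes the start of the $j$th stage, the inequality
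$$De^{C_0N_j}\|z(T_j)\|\le U_j\tag{5}$$
holds for $j=0$.

If (5) holds for $j$, we use Lemma 3.3 during the $j$th stage and obtain $\|z(T_{j+1})\|\le8\eta_0e^{-2LN_j}$. Moreover,
$$8De^{(C_0+L)N_{j+1}}\le e^{(3+\frac32(C_0+L))N_j}=e^{2LN_j}.$$
Hence (5) holds for $j+1$.

Since $T_j\uparrow T$ and each $z_n$ is continuous, $z(T)=0$. The resulting $w$ is bounded by $\eta$, so (A′) holds. For every $i$, we have $(\Theta N_j^2)^iU_j\to0$. Therefore all derivatives of $w$ tend to zero at $T$, and its extension by zero is smooth. ∎

## 4 Obstructions to the exactness of the surrogate laws

### 4.1 Behavior near the terminal time

Fix an admissible pair, an initial law, and $T>0$. In Sections 4.1–4.3, we use the coordinates of Section 3.1 with $(A,B)=(a_{T-},b_{T-})$. By reflection, we assume $A\le B$, so that $\rho_n$ is nonincreasing and at most one.

There is $\gamma\in(0,1]$ such that $|u_t|+|v_t|\le C(T-t)^\gamma$ for $t<T$. We set $\sigma=\gamma/4$. Constants denoted by $C$ may now depend on all these data. The next two lemmas are proved in Appendix B.

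**Lemma 4.1.** As $y\downarrow0$,
$$\frac{\log\mathbb P(Y_T\le y)}{\log y}\to a_{T-},\qquad\frac{\log\mathbb P(Y_T\ge1-y)}{\log y}\to b_{T-}.$$
In particular, if $Y_T$ has a beta law, its parameters are $(a_{T-},b_{T-})$.

**Lemma 4.2.** There is $s_0>0$ such that $|z_n(t)|\le Cn^{\sigma-2}$ for all $n$ and all $t\in[T-s_0,T]$.

We now regard all quantities as functions of the remaining time $s=T-t\in[0,s_0]$. For $s,s_1\in[0,s_0]$, equation (3) gives
$$z_n(s)=e^{-\lambda_n(s_1-s)}z_n(s_1)-\int_s^{s_1}e^{-\lambda_n(s'-s)}F_n(s')\,ds'.\tag{6}$$
Define
$$Z_n=\sum_{k=1}^n\omega_k|z_k|,\qquad\tilde Z_n=\sum_{k=1}^n\frac{\rho_n}{\rho_k}\omega_k|z_k|.$$
Then $|S_n|\le Z_n$ and $|\tilde S_n|\le\tilde Z_n\le Z_n$. By Lemma 4.2,
$$1+Z_n\le Cn^\sigma,\qquad|F_n|\le Cn^\sigma(|u|+|v|).\tag{7}$$

### 4.2 Beta distribution as the terminal law

*Proof of Theorem 2.3.* By Lemma 4.1, every $z_n$ vanishes at $s=0$. Suppose that the conclusion fails. After decreasing $s_0$, neither $u$ nor $v$ changes sign on $(0,s_0)$. Then $|u+r_nv|=|u|+\rho_n|v|$, and $u+r_nv$ does not change sign, for all $n$ of one parity. We call these $n$ *good*. We will show that $u=v=0$ near $s=0$.

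*Step 1: three inequalities.* For $\mu>0$, write
$$\|f\|_\mu=\sup_{[0,s_0]}e^{-\mu s}|f(s)|,\qquad[f]_\mu=\int_0^{s_0}e^{-\mu s}|f(s)|\,ds,$$
so that $[fg]_\mu\le[f]_{\mu/2}\|g\|_{\mu/2}$. Set
$$I(\mu)=[u]_\mu+[v]_\mu+e^{-\mu s_0},\qquad K_n(\mu)=[u]_\mu+\rho_n[v]_\mu.$$
The Hölder bound gives $I(\mu)\le C\mu^{-1-\gamma}$.

Apply (6) to $z_k$, with $s_1=0$ if $\lambda_k\le\mu$ and with $s_1=s_0$ otherwise. In both cases,
$$\|z_k\|_\mu\le[F_k]_\mu+Ce^{-\mu s_0}.$$
Summing over $k\le n$ and using (7), we get
$$\|Z_n\|_\mu\le Cn^{2+\sigma}I(\mu).\tag{8}$$
For $k\le n$, we also have
$$\frac{\rho_n}{\rho_k}|F_k|\le Cn^\sigma|u|+\rho_n|v|+|v|\tilde Z_n.$$
Summing again gives
$$\|\tilde Z_n\|_\mu\le Cn^2\Big(n^\sigma K_n(\mu)+I(\mu/2)\|\tilde Z_n\|_{\mu/2}+e^{-\mu s_0}\Big).\tag{9}$$
Finally, take $s=0$ and $s_1=s_0$ in (6). For good $n$, there is no cancellation in the integral of $u+r_nv$, and therefore
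$$K_n(\lambda_n)\le[u]_{\lambda_n/2}\|Z_n\|_{\lambda_n/2}+[v]_{\lambda_n/2}\|\tilde Z_n\|_{\lambda_n/2}+Ce^{-\lambda_ns_0}.\tag{10}$$

*Step 2: $I$ decays faster than every power.* Let $\mathcal H(m)$ be the statement that, for every $c>0$,
$$n^2K_n(cn^2)+\|\tilde Z_n\|_{cn^2}=O(n^{-m})\qquad(n\to\infty).$$
By (7) and the bound on $I$, the statement $\mathcal H(-\sigma)$ holds.

Assume $\mathcal H(m)$. Since $\lambda_n\ge n^2$, inequality (8) gives $\|Z_n\|_{\lambda_n/2}=O(n^{\sigma-2\gamma})$. Hence, by (10),
$$n^2K_n(\lambda_n)=O(n^{-m-2\gamma+\sigma})\qquad\text{for good }n.$$
For an arbitrary large $n$, let $n'\le n$ be the largest good index with $\lambda_{n'}\le cn^2$. Then $n'/n$ is bounded below, and $K_n(cn^2)\le K_{n'}(\lambda_{n'})$. Thus $n^2K_n(cn^2)=O(n^{-m-2\gamma+\sigma})$.

Inserting this in (9) gives $\|\tilde Z_n\|_{cn^2}=O(n^{-m-2\gamma+2\sigma})$. This proves $\mathcal H(m+\gamma)$. Consequently, $\mathcal H(m)$ holds for all $m$. Since $\rho_n$ is of order $n^{A-B}$, the function $I$ decays faster than every power.

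*Step 3: $I$ decays exponentially along a sequence.* Combine (8) and (10) with $\tilde Z_n\le Z_n$ and the polynomial lower bound on $\rho_n$. We find $M>0$ such that
$$I(\lambda_n)\le\lambda_n^M\,I(\lambda_n/2)^2\qquad\text{for all large good }n.$$
Take $\mu_0$ large, and let $\mu_{j+1}$ be the smallest $\lambda_n\ge2\mu_j$ with $n$ good. Then
$$2\mu_j\le\mu_{j+1}\le2\mu_j+C\sqrt{\mu_j}\le3\mu_j.$$
Since $\sum_j\mu_j^{-1/2}<\infty$, we have $\mu_j\le2^j/s_*$ for some $s_*\in(0,s_0)$.

The numbers $x_j=(9\mu_j)^MI(\mu_j)$ satisfy
$$x_{j+1}\le(9\mu_{j+1}^2)^MI(\mu_j)^2\le x_j^2.$$
By Step 2, we may choose $\mu_0$ so that $x_0\le e^{-1}$. Then $I(\mu_j)\le e^{-2^j}\le e^{-s_*\mu_j}$. For every $s<s_*$, it follows that
$$\int_0^s(|u|+|v|)\le e^{(s-s_*)\mu_j}\longrightarrow0.$$
So $u=v=0$ almost everywhere on $(0,s_*)$. By (6), $z=0$ on that interval, which contradicts the minimality of $T$. ∎

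### 4.3 Truncated normal distribution as the terminal law

*Proof of Theorem 2.1(3).* Suppose that $Y_T$ has a truncated normal density $f$. Lemma 4.1 gives $A=B=1$. Hence $r_n=(-1)^n$, and (A′) says that $u,v\ge0$.

Let $Q_n$ be the Legendre polynomials, with $Q_n(1)=1$. Then
$$f(y)=\sum_{n\ge0}d_nQ_n(1-2y),\qquad d_0=1,\qquad d_n=\omega_nz_n|_{s=0}\quad(n\ge1).$$
Since $f$ extends to an entire function, $|d_n|^{1/n}\to0$ and the expansion holds on all of $\mathbb C$ (Szegő 1975, Theorem 9.1.1).

*Step 1: a one-sided bound on the even coefficients.* By (6) with $s_1=s_0$, and by (7),
$$|z_k(s)|\le Ck^{\sigma-2}(s^\gamma+k^{-2\gamma})\qquad(s\le s_0/2).$$
Therefore, for large $n$, for $s\le n^{-1/2}$ and for $1\le J<n$,
$$\sum_{J<k\le n}\omega_k|z_k(s)|\le C\big(n^{\sigma-\gamma/2}+J^{\sigma-2\gamma}\big).$$
Both exponents are negative, and each $z_k$ with $k\le J$ is continuous. Let $n\to\infty$ along even values, and then let $J\to\infty$. Uniformly in $s\le n^{-1/2}$, we obtain
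$$1+S_n(s)\to\sum_kd_k=f(0)>0,\qquad1+\tilde S_n(s)\to\sum_k(-1)^kd_k=f(1)>0.$$
Thus $F_n\ge0$ on $[0,n^{-1/2}]$ for large even $n$. For these $n$, equation (6) with $s=0$ and $s_1=n^{-1/2}$ gives $d_n\le Ce^{-n^{3/2}}$. Hence there is $C_2>0$ such that
$$d_n\le C_2/n!\qquad\text{for all even }n.\tag{11}$$

*Step 2: growth on the imaginary axis.* Consider
$$g(x)=\sum_{n\text{ even}}d_nQ_n(x)=\tfrac12f\big(\tfrac{1-x}2\big)+\tfrac12f\big(\tfrac{1+x}2\big)=k_1e^{-k_2x^2}\cosh(k_3x),$$
where $k_1,k_2>0$ and $k_3\in\mathbb R$. Let $H=C_2\sum_{n\text{ even}}Q_n/n!$.

Laplace's formula
$$Q_n(x)=\frac1\pi\int_0^\pi\big(x+\sqrt{x^2-1}\cos\phi\big)^nd\phi$$
shows that $|Q_n(x)|\le(3|x|)^n$ for complex $|x|\ge1$, and that $Q_n(x)\ge x^n$ for real $x\ge1$. In particular, $|H(x)|\le C_2e^{3|x|}$ for $|x|\ge1$, and $|Q_n(ix)|\le Q_n(3x)$ for $x\ge1$.

By (11), the Legendre coefficients of $H-g$ are nonnegative. Since $g>0$ on the real line, we get, for $x\ge1$,
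$$|(H-g)(ix)|\le(H-g)(3x)\le H(3x).$$
Hence $|g(ix)|\le2C_2e^{9x}$. This contradicts $g(ix)=k_1e^{k_2x^2}\cos(k_3x)$. ∎

### 4.4 Classification of the attainable beta laws

*Proof of Theorem 2.1(1) and (2).* For sufficiency, apply Theorem 2.2 with $T$ large. In (1), take $\nu=(1,0)$ if $A>1$, and $\nu=(0,1)$ otherwise. In (2), take $\nu=(1,-1)$.

Conversely, suppose that $Y_T\sim\mathrm{Beta}(A,B)$. Lemma 4.1 gives $A,B\ge1$. If $A=B=1$, then $u,v\ge0$, which Theorem 2.3 forbids. This proves (1).

If $\kappa$ is constant, Lemma 4.1 gives $\kappa=\Theta$, so $v=-u$. If $A=1$ or $B=1$, then neither $u$ nor $v$ changes sign, which is again forbidden. Finally,
$$\frac d{dt}\mathrm{Var}(Y_t)=-2(\Theta+1)\mathrm{Var}(Y_t)+2q_t(1-q_t),\qquad\mathrm{Var}(Y_0)=0.$$
Since $q_t(1-q_t)\le1/4$, we have $\mathrm{Var}(Y_T)<1/(4(\Theta+1))$. The right side is the variance of $\mathrm{Beta}(\Theta/2,\Theta/2)$, so $A\ne B$. ∎

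## 5 Application: exact confidence bands at the sampling times

In practice, a forecast is supplied at finitely many times and then interpolated. When the reversion speed is large, the freedom in the interpolation is enough to make the beta surrogate exact, except at the forecast value $1/2$, where the speed must vary too.

**Theorem 5.1.** Let $\bar q:[0,T]\to(0,1)$ be Lipschitz, let $0<t_1<\dots<t_J=T$, and let $Y_0=\bar q_0$. For all sufficiently large $\Theta$, there are a smooth forecast $q$ and a smooth speed $\kappa$, satisfying (A′), such that
$$q_{t_i}=\bar q_{t_i},\qquad Y_{t_i}\sim\mathrm{Beta}\big(\Theta\bar q_{t_i},\Theta(1-\bar q_{t_i})\big)\qquad(i=1,\dots,J).$$
Moreover, $\|q-\bar q\|_\infty=O(\log\Theta/\Theta)$ and $\|\kappa-\Theta\|_\infty\le1$. If no $\bar q_{t_i}$ equals $1/2$, one can take $\kappa\equiv\Theta$.

*Proof.* Let $\tau=(C_*+1)\log\Theta/\Theta$. For large $\Theta$, the windows $[t_i-\tau,t_i]$ are disjoint and lie in $(0,T]$. Choose a smooth $g$ that equals $\bar q_{t_i}$ on the $i$th window and satisfies $\|g-\bar q\|_\infty=O(\tau)$. Start from $(a,b)=(\Theta g,\Theta(1-g))$.

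On each window in turn, add the correction given by Theorem 2.2 for the current law of $Y_{t_i-\tau}$. Use $\nu=(1,-1)$ if $\bar q_{t_i}\ne1/2$, and $\nu=(1,0)$ otherwise. The theorem applies because $D=O(\Theta)$, so that $\eta=O(1/\Theta)$. The resulting pair is smooth and admissible, and it gives the stated laws.

Set $\kappa=a+b$ and $q_t=\mathbb E[Y_t]$. Then $q_0=\bar q_0$ and, almost everywhere,
$$\frac d{dt}(q-\bar q)=-\Theta(q-\bar q)+O(\Theta\tau).$$
Hence $\|q-\bar q\|_\infty=O(\tau)$. ∎

A beta law is determined by its first two moments. Thus, in Theorem 5.1, the moment-matched surrogate is the true law of $Y_{t_i}$. Its quantile bands have exactly their nominal coverage at each sampling time and at every confidence level. This concerns each time separately, and not simultaneous coverage of the path.

Remark: The transition kernel in the likelihood cannot be made exact in the same way. For a given admissible pair and horizon $T$, at most one starting point leads to a beta law. Indeed, Lemma 4.1 fixes the parameters of that law, while $\mathbb E[Y_T]$ is strictly increasing in the starting point.

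## 6 Conclusions

The two surrogates are related to the constrained SDE model in different ways. The truncated normal distribution is never its law. Every beta distribution with a bounded density, except the uniform one, is its law for some smooth forecast and speed. The required correction of the drift is exponentially small in the horizon, but it must oscillate infinitely often.

Equation (1) is also the neutral Wright–Fisher diffusion. In that language, a deterministic schedule of mutation rates brings a population with a known initial law exactly to equilibrium in a time of order $\log\Theta/\Theta$.

These results concern the structure of the model. We have not optimized $C_*$, and we do not claim that Theorem 5.1 applies at the parameter values fitted to the Uruguayan solar data. The sharp constant in the minimal time remains open, as does the order of that time when the size of the corrections is unrestricted.

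## Appendix A. Solution of the finite moment problem

*Proof of Lemma 3.2.* Fix a probability density $\varphi\in C_c^\infty(0,1)$. Let $\Lambda=N(N+\Theta)$ and $\psi(t)=\Lambda\varphi(\Lambda t)$. Write $\hat f(\lambda)=\int e^{\lambda t}f(t)\,dt$, so that $\hat\psi(\lambda_n)\ge1$.

For $k\le N$, the function $\psi_k=\lambda_k\psi+\psi'$ satisfies
$$\hat\psi_k(\lambda)=(\lambda_k-\lambda)\hat\psi(\lambda),\qquad\|\psi_k\|_{L^1}\le c\Lambda,\qquad c=1+\|\varphi'\|_{L^1}.$$
Let $\Psi_n$ be the convolution of $\psi$ with all the $\psi_k$ for $k\in\{1,\dots,N\}\setminus\{n\}$. Set
$$w=\sum_{n=1}^N\frac{\xi_n\Psi_n}{\hat\psi(\lambda_n)^N\prod_{k\ne n}(\lambda_k-\lambda_n)}.$$
Then $w$ is supported in $(0,N/\Lambda)=(0,\ell)$, and $\hat w(\lambda_n)=\xi_n$.

To estimate $w$, note that
$$|\lambda_k-\lambda_n|=|k-n|(k+n+\Theta-1)\ge|k-n|\,k\Lambda/N^2.$$
Therefore
$$\sum_{n=1}^N\prod_{k\ne n}\frac\Lambda{|\lambda_k-\lambda_n|}\le\frac{N^{2N-2}}{(N-1)!}\sum_{n=1}^N\frac1{(n-1)!(N-n)!}=2^{N-1}\Big(\frac{N^N}{N!}\Big)^2\le(2e^2)^N.$$
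Placing the derivatives on the factor $\psi$, we obtain
$$\|w^{(i)}\|_\infty\le\|\varphi^{(i)}\|_\infty\,\Lambda^{i+1}(2ce^2)^N\max_n|\xi_n|.$$
Since $\Lambda\le2\Theta N^2$, the lemma follows. ∎

## Appendix B. Boundary exponents and decay of the Jacobi moments

*Proof of Lemma 4.1.* We use two published results.

- Two one-dimensional SDEs with the same noise, the same initial value and the same $\frac12$-Hölder diffusion coefficient have ordered solutions if their bounded drifts are ordered and one of them is Lipschitz (Revuz and Yor 1999, Theorem IX.3.7).
- For constant $a,b\ge1/2$ and fixed $t>0$, the transition density of (1) with respect to $\mathrm{Beta}(a,b)$ is bounded above and below by positive constants on $[0,1]^2$ (Nowak and Sjögren 2013, Theorem A).

Fix $\delta\in(0,1/2)$, and choose $t_0<T$ such that $|u|,|v|\le\delta$ on $[t_0,T)$. Let $Y^\pm$ start from $Y_{t_0}$ at time $t_0$ and solve (1) with the constant coefficients $(A\pm\delta,B\mp\delta)$. The first result gives $Y_T^-\le Y_T\le Y_T^+$. The second then gives
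$$C_\delta^{-1}y^{A+\delta}\le\mathbb P(Y_T\le y)\le C_\delta\,y^{A-\delta}\qquad(0<y\le1/2).$$
As $\delta$ is arbitrary, the first limit follows. The second is symmetric. ∎

*Proof of Lemma 4.2.* Choose $s_0>0$ with $2s_0\le\min(T,1)$ and $|u|+|v|\le\sigma/8$ on $[T-2s_0,T)$. On this interval, let $\tau=t-T+2s_0$ and $y_n=\tau^\Theta z_n$. Then $y_n$ vanishes at $\tau=0$, and
$$\dot y_n+\lambda_ny_n=\Theta\tau^{\Theta-1}z_n-\tau^\Theta F_n.$$
Fix $N$, and let
$$M=\max_{n\le N}\sup_t\lambda_nn^{-\sigma}|y_n(t)|<\infty.$$
We bound the two terms on the right for $n\le N$.

If $\tau\ge4\Theta/\lambda_n$, the first term is at most $\lambda_n|y_n|/4\le Mn^\sigma/4$ in absolute value. Otherwise, (2) bounds it by $\Theta(4\Theta n/\lambda_n)^{\Theta-1}\le C$.

For the second term, $\omega_k/\lambda_k\le2/k$ gives
$$\tau^\Theta|F_n|\le\frac\sigma8\Big(1+2M\sum_{k\le n}k^{\sigma-1}\Big)\le1+\frac{Mn^\sigma}4.$$
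Duhamel's formula now yields $M\le C+M/2$, with $C$ independent of $N$. Since $\tau\ge s_0$ on $[T-s_0,T]$, the lemma follows. ∎

## References

Alabau-Boussouira, F., P. Cannarsa and C. Urbani (2022). Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. *Nonlinear Differential Equations and Applications* 29. arXiv:2105.05732.

Alabau-Boussouira, F., P. Cannarsa and C. Urbani (2023). Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker–Planck equation. arXiv:2303.04465.

Badosa, J., E. Gobet, M. Grangereau and D. Kim (2018). Day-ahead probabilistic forecast of solar irradiance: a stochastic differential equation approach. In *Renewable Energy: Forecasting and Risk Management*. Springer.

Ben Chaabane, K., A. Kebaier, M. Scavino and R. Tempone (2025). Data-driven uncertainty quantification for constrained stochastic differential equations and application to solar photovoltaic power forecast data. *Statistics and Computing* 35, 163. We follow the version arXiv:2302.13133.

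Caballero, R., A. Kebaier, M. Scavino and R. Tempone (2021). Quantifying uncertainty with a derivative tracking SDE model and application to wind power forecast data. *Statistics and Computing* 31.

Fattorini, H. O. and D. L. Russell (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis* 43.

Griffiths, R. C. and D. Spanò (2010). Diffusion processes and coalescent trees. arXiv:1003.4650.

Iversen, E. B., J. M. Morales, J. K. Møller and H. Madsen (2014). Probabilistic forecasts of solar irradiance using stochastic differential equations. *Environmetrics* 25.

Lebeau, G. and L. Robbiano (1995). Contrôle exact de l'équation de la chaleur. *Communications in Partial Differential Equations* 20.

Marbach, F. (2026). Time-iteration methods for controllability. arXiv:2602.19272.

Myers, S., C. Fefferman and N. Patterson (2008). Can one learn history from the allelic spectrum? *Theoretical Population Biology* 73.

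Nowak, A. and P. Sjögren (2013). Sharp estimates of the Jacobi heat kernel. *Studia Mathematica* 218. arXiv:1111.3145.

Revuz, D. and M. Yor (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tataru, P., T. Bataillon and A. Hobolth (2015). Inference under a Wright–Fisher model using an accurate beta approximation. *Genetics* 201.
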